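\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\vt}{\vartheta}
\newcommand{\I}{\mathcal I_G}

\begin{document}
\title{\textbf{Statistical inference for stochastic SIS epidemics on regular graphs from a single snapshot}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
A stochastic SIS epidemic starts with all vertices infectious on a $d$-regular graph with $n$ vertices and is observed once, at a fixed moment. The law of large numbers then gives one equation for two unknown rates. We prove that both rates can nevertheless be estimated consistently if and only if $d=o(n)$, and that the minimax mean squared error has order $d/n$. This holds on every regular graph whose degree exceeds a constant, and on all regular graphs if the moment is early enough. The likelihood has no tractable form. We show that its score, in the direction missed by the law of large numbers, is within $O(\sqrt n/d)$ in $L^2$ of an explicit quadratic form. For $1\ll d\ll n$ this yields the Fisher information in terms of the spectrum of the graph, an estimator attaining the exact minimax constant, and its central limit theorem. As applications, we give tests and confidence intervals, and a criterion for the count of infectious edges to be efficient.

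\section{Introduction}

This paper studies the estimation of both rates of a stochastic susceptible-infectious-susceptible (SIS) epidemic when the population is examined only once. Let $G$ be a simple $d$-regular graph with $n$ vertices, $1\le d\le n-1$, and let $W$ be its adjacency matrix divided by $d$. The SIS epidemic on $G$, or contact process (see Chapter VI of \cite{Lig}), is the Markov process $\{\eta_t\}_{t\ge0}$ on $\{0,1\}^G$ in which the state of a vertex $x$ jumps
\[
\begin{cases}
\text{from $1$ (infectious) to $0$ (susceptible)}&\text{at rate }\theta,\\
\text{from $0$ to $1$}&\text{at rate }\lambda(W\eta_t)_x.
\end{cases}
\]

Bu and Xue \cite{BX} treat the complete graph, with rate $\lambda/n$ per edge in place of $\lambda/(n-1)$. They start with all vertices infectious and fix a moment $T$. They estimate $(\lambda,\theta)$ at rate $n^{-1/2}$ from two counts: the vertices infectious at $T$, and the vertices infectious throughout $[0,T]$. The second count is binomial with parameters $n$ and $e^{-\theta T}$, so it gives $\theta$ at once. To know it, however, one must watch every individual without interruption.

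We keep their setting and observe only the snapshot $\eta_T$. For large $d$, the infectious proportion is close to a number $p_T(\lambda,\theta)$, and distinct vertices have correlations of order at most $1/d$. To first order, therefore, the parameters on a level curve of $p_T$ cannot be told apart. Our aim is to find how much information about them the snapshot holds, and how to extract all of it. The main difficulty is that the law of $\eta_T$ is neither explicit nor stationary. The likelihood of the whole trajectory is explicit, but it overstates the information by a factor of order $d$.

The closest earlier work is by Fiocco and van Zwet. In \cite{FZ1} they estimate the single parameter of the supercritical contact process on a lattice from one snapshot at a large time. In \cite{FZ2} they derive the likelihood equation of a snapshot. They leave open how to approximate its solution, and whether it is significantly better than their ad hoc estimator. We answer the counterparts of these questions for large degree and fixed time.

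For Ising models, where the Hamiltonian is explicit, the rate $\sqrt{d/n}$ appears in \cite{BM} for one parameter at high temperature. Ghosal and Mukherjee \cite{GM} show that two Ising parameters cannot be estimated jointly on dense Erd\H os--R\'enyi graphs. Gaussian approximations are used for inference on epidemics observed over time in \cite{GLV}. The identification of a linear system from the covariance spectrum of a stationary snapshot is studied in \cite{Sch}. I know of no earlier result that gives the minimax rate or the Fisher information for a snapshot of the contact process on a large graph.

\section{Main results and their applications}

Fix $T>0$ and a rectangle $\Theta=[\lambda_1,\lambda_2]\times[\theta_1,\theta_2]\subset(0,\infty)^2$ with nonempty interior. Assume that $\eta_0=\one$, that $G$ is known, and that $\vt=(\lambda,\theta)\in\Theta$ is unknown. An \emph{estimator} is any function of $\eta_T$. Constants $c,C>0$, including those implicit in $O(\cdot)$, depend only on $\Theta$ and $T$.

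First we give the optimal rate. Let $\Theta'=[\lambda_1/2,2\lambda_2]\times[\theta_1/2,2\theta_2]$, and let $\bar\eta$ be the infectious proportion at time $T$. For a real function $F$ on $[-1,1]$, put
\[
Y_F=\frac dn(\eta_T-\bar\eta\one)^\T F(W)(\eta_T-\bar\eta\one),\qquad
\Psi_F(\vt)=(E_\vt\bar\eta,\ E_\vt Y_F).
\]
Let $\hat\vt_F$ minimize $|\Psi_F(\cdot)-(\bar\eta,Y_F)|$ over $\Theta'$. For $F(z)=z$ we write $\tilde\vt$ and call it the \emph{edge estimator}. It uses only the numbers of infectious vertices and of edges with two infectious ends.

\begin{theorem}\label{thm1}
(i) For every $d$-regular graph $G$ and every estimator $(\lambda^*,\theta^*)$,
\[
\sup_{\vt\in\Theta}E_\vt(\lambda^*-\lambda)^2\ge c\,\frac dn
\quad\text{and}\quad
\sup_{\vt\in\Theta}E_\vt(\theta^*-\theta)^2\ge c\,\frac dn .
\]
If $d/n\not\to0$ along a sequence of graphs, then neither rate has an estimator that is consistent at every point of $\Theta$.

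(ii) There is $d_0=d_0(\Theta,T)$ such that, for every $d$-regular graph with $d\ge d_0$,
\[
\sup_{\vt\in\Theta}E_\vt|\tilde\vt-\vt|^2\le C\,\frac dn .
\]

(iii) There is $t_0=t_0(\Theta)>0$ such that (ii) holds with $d_0=1$ whenever $T\le t_0$.
\end{theorem}

Thus on the complete graph some observation beyond the snapshot, such as the second count of \cite{BX}, is indispensable. As soon as $d_0\le d=o(n)$, it is not. No expansion, symmetry or connectivity of $G$ is needed.

Our second theorem describes the likelihood. Let $p_t$ solve $\partial_tp=\lambda p(1-p)-\theta p$ with $p_0=1$, and define
\begin{gather*}
q=1-p,\qquad\chi=pq,\qquad\gamma=\theta+\lambda p,\qquad\sigma=\theta p+\lambda pq,\\
A_t(z)=\lambda q_tz-\gamma_t,\qquad
\Sigma_t(z)=\int_0^t\sigma_s\exp\Big(2\int_s^tA_u(z)\,du\Big)ds.
\end{gather*}
The matrix $\Sigma_t(W)$ is the covariance of the linearized process, and $\Sigma_t(0)=\chi_t$. Let $h=-\partial_\theta p_T/\partial_\lambda p_T>0$. The vector $v=(h,1)$ is tangent to the level curve of $p_T$, and $D=h\partial_\lambda+\partial_\theta$ denotes the derivative along it. If $z_1,\dots,z_n$ are the eigenvalues of $W$, we set
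\[
m_\vt(z)=\frac{D\Sigma_T(z)}{\Sigma_T(z)^2},\qquad
\I(\vt)=\frac12\sum_{i=1}^n\big(D\log\Sigma_T(z_i)\big)^2 .
\]
Finally, let $\mu_\vt$ be the law of $\eta_T$ and let $Q_F=(\eta_T-p_T\one)^\T F(W)(\eta_T-p_T\one)$.

\begin{theorem}\label{thm2}
For every $d$-regular graph and every $\vt\in\Theta$, we have $cn/d\le\I\le Cn/d$. With $m=m_\vt$, the score $S=D\log\mu_\vt(\eta_T)$ satisfies
\[
\Big\|S-\tfrac12(Q_m-E_\vt Q_m)\Big\|_{L^2(\mu_\vt)}\le C\,\frac{\sqrt n}{d}
\quad\text{and}\quad
\Big|\frac{E_\vt S^2}{\I}-1\Big|\le\frac C{\sqrt d}.
\]
\end{theorem}

The quantity $\I$ is the Fisher information along $v$ of a Gaussian vector with mean $p_T\one$ and covariance $\Sigma_T(W)$. So the binary snapshot has the same information as its Gaussian approximation, however slowly $d$ grows.

Our last theorem gives an efficient estimator. Following the two-step method of moments \cite{Han}, we define $\hat\vt=(\hat\lambda,\hat\theta)$ as $\hat\vt_F$ with $F=m_{\tilde\vt}$.

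\begin{theorem}\label{thm3}
Take any sequence of regular graphs with $d\to\infty$ and $d/n\to0$. For each $\vt\in\Theta$,
\[
\sqrt{\I}\,(\hat\lambda-\lambda,\ \hat\theta-\theta)\Longrightarrow(hZ,Z),\qquad Z\sim\mathbb N(0,1).
\]
Moreover, $\I E_\vt(\hat\theta-\theta)^2\to1$ uniformly on $\Theta$, and
\[
\inf_{\theta^*}\ \sup_{\vt\in\Theta}\ \I(\vt)\,E_\vt(\theta^*-\theta)^2\longrightarrow1 ,
\]
where the infimum is over all estimators. The last two statements hold for $\lambda$ with $\I/h^2$ in place of $\I$.
\end{theorem}

Since $\Theta$ may be arbitrarily small, $\hat\vt$ is locally asymptotically minimax. Here are two applications.

The first is to confidence intervals and tests. The intervals
\[
\hat\theta\pm1.96\,\I(\hat\vt)^{-1/2},\qquad \hat\lambda\pm1.96\,h(\hat\vt)\,\I(\hat\vt)^{-1/2}
\]
each have asymptotic level $0.95$. Rejecting $H_0:\lambda=\lambda_0$ when $\lambda_0$ lies outside the second gives a test of asymptotic size $0.05$.

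The second compares the edge estimator with the best one. Since $\tr W^2=n/d$,
\[
\nu_G=\frac dn\sum_{i=1}^nz_i^2\,\delta_{z_i}
\]
is a probability measure on $[-1,1]$. Put $m_0(z)=m_\vt(z)/z$. By \eqref{lin} and Proposition \ref{p2}, the ratio of the mean squared errors of $\hat\vt$ and $\tilde\vt$ is asymptotic to
\[
e_G=\frac{\big(\int m_0\Sigma_T^2\,d\nu_G\big)^2}{\int m_0^2\Sigma_T^2\,d\nu_G\int\Sigma_T^2\,d\nu_G}\le1 .
\]
If $G$ has $o(nd^3)$ four-cycles, as hypercubes do, then $\int z^2d\nu_G=\frac dn\tr W^4\to0$. Hence $e_G\to1$, and counting edges is efficient.

Suppose instead that each vertex of a ring is joined to its $d$ nearest vertices. Then $\nu_G$ tends to the image of $\pi^{-1}(\sin u/u)^2du$ under $u\mapsto\sin u/u$, which has no atoms. The function $m_0$ is analytic on $\mathbb R$ and positive on $[-1,1]$. It is not constant, because $|D\Sigma_T|\le C(1+z)\Sigma_T$ for $z>0$ and $\Sigma_T\to\infty$ as $z\to+\infty$. Hence $\lim e_G<1$, and counting edges is strictly inefficient.

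\begin{remark}
One case is left open. For $d<d_0$ and $T>t_0$, we prove the lower bound of Theorem \ref{thm1} but no matching upper bound.
\end{remark}

\section{Proofs of the main results}

We state three propositions, which are proved in the appendices, and deduce the theorems from them. Write $\delta=1/d$. Unless we say otherwise, estimates are uniform in $G$ and $\vt\in\Theta'$.

\begin{proposition}\label{p1}
(a) There is $r_0>1$ such that $ct\le|\Sigma_t(z)|\le Ct$ for all $0<t\le T$ and all complex $|z|<r_0$.

(b) Let $R=\lambda/\theta$. The map $\vt\mapsto(q_T,R)$ is a diffeomorphism of $(0,\infty)^2$ onto $\mathcal U=\{(q,R):0<q<1,\ 0<R<1/q\}$, and $DR>0$. We have $\Sigma_T(z)=\chi_T+z\,k(q_T,R,z)$, where $k$ is smooth and $\partial_Rk>0$ on $\mathcal U\times[-1,1]$.
\end{proposition}

Call a matrix \emph{flat} if its entries are $O(\delta)$ and its absolute row and column sums are $O(1)$. The matrices $W^j$, $j\ge1$, are flat uniformly in $j$. Call $F$ a \emph{kernel} if it is analytic and $O(1)$ on $|z|<r_0$, has real Taylor coefficients, and satisfies $F(0)=0$. We identify $F$ with $F(W)$, which is flat because the coefficients are $O(r_0^{-j})$. We write $F^\circ$ for this matrix with its diagonal deleted.

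By Proposition \ref{p1}, $m_\vt$ and its derivatives in $\vt$ are kernels, and
\begin{equation}\label{mpos}
c\le m_\vt(z)/z\le C\quad\text{on }[-1,1].
\end{equation}

Let $\eta^{x,i}$ be $\eta$ with the state of $x$ set to $i$, and let $\eta^x$ be $\eta$ with this state flipped. Put $\nabla_xf=f(\eta^{x,1})-f(\eta^{x,0})$ and $|\nabla f|^2=\sum_x(\nabla_xf)^2$. At time $t$ we write $\xi=\eta-p_t\one$, and expectations and norms refer to the law of $\eta_t$. In this section $t=T$. For any matrix $F$,
\begin{equation}\label{gradQ}
\nabla_x(\xi^\T F\xi)=((F+F^\T)\xi)_x+F_{xx}(1-2\eta_x).
\end{equation}

\begin{proposition}\label{p2}
(a) For $t\le T$, any function $f$, any flat $F$ and $j=2,4$,
\[
\|f-Ef\|_j\le C\big\||\nabla f|\big\|_j,\qquad|E\xi_x|\le C\delta,\qquad\|(F\xi)_x\|_4\le C\sqrt\delta .
\]
(b) For a kernel $F$,
\[
EQ_F=\tr F\Sigma_T+O(n\delta^{3/2}),\qquad\Var Q_F=2\tr(F\Sigma_T)^2+O(n\delta^{3/2}).
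\]
If $\delta\to0$, $n\delta\to\infty$ and $\tr(F\Sigma_T)^2\ge cn\delta$, then $(Q_F-EQ_F)/\sqrt{\Var Q_F}\Rightarrow\mathbb N(0,1)$.
\end{proposition}

The next proposition is the core of the paper. It gives the response of an \emph{arbitrary} function of the snapshot to a change of parameters. A dot denotes the derivative in $\vt$ along a vector of length $O(1)$. Put
\[
\Lambda_F(f)=\sum_xE[(F^\circ\xi)_x\nabla_xf].
\]

\begin{proposition}\label{p3}
Let $\Phi=(\dot\Sigma_T-\dot\chi_T)/(2\Sigma_T)$. For every function $f$ on $\{0,1\}^G$ and every kernel $F$,
\begin{align}
\sum_\eta\dot\mu_\vt(\eta)f(\eta)&=\dot p_T\sum_xE\nabla_xf+\Lambda_\Phi(f)+O\big(\delta\sqrt{n\Var f}\big),\label{resp}\\
\Cov(f,Q_F)&=\Lambda_{F\Sigma_T}(f)+O\big(\delta\sqrt{n\Var f}\big).\label{covQ}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm2}]
We have $\I=\frac n{2d}\int(m_0\Sigma_T)^2d\nu_G$, so \eqref{mpos} gives the bounds on $\I$.

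Along $v$ we have $\dot p_T=\dot\chi_T=0$ and $\Phi=m\Sigma_T/2$. Put $f_0=S-\frac12(Q_m-EQ_m)$. Subtracting \eqref{covQ} with $F=m/2$ from \eqref{resp} gives $|E[ff_0]|\le C\delta\sqrt{n\Var f}$ for every $f$. The choice $f=f_0$ gives the first estimate. The second follows because $\frac14\Var Q_m=\I+O(n\delta^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) We use the van Trees inequality \cite{GL}. Consider a smooth family of positive laws on a finite set, indexed by $|u-u_0|\le r$, with Fisher information $J(u)$. Let $w(u)=r^{-1}\cos^2(\pi(u-u_0)/2r)$. Then every estimator $\ell^*$ of a smooth function $\ell(u)$ satisfies
\begin{equation}\label{vT}
\int E_u(\ell^*-\ell(u))^2w(u)\,du\ge\frac{(\int\ell'w\,du)^2}{\int Jw\,du+\pi^2/r^2}.
\end{equation}
Apply this to the level curve of $p_T$ through the centre of $\Theta$, parametrized by $u=\theta$, with a small fixed $r$. Its tangent is $v$, so $J\le Cn/d$ by Theorem \ref{thm2}. For $\ell=\theta$ we have $\ell'=1$, and for $\ell=\lambda$ we have $\ell'=h\ge c$. This gives both lower bounds.

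If an estimator were consistent everywhere, we could truncate it to $\Theta$. The left side of \eqref{vT} would then tend to $0$ by dominated convergence, which forces $d/n\to0$.

(ii) Put $\alpha=\sqrt{d/n}$ and $\varepsilon=\sqrt\delta+\alpha$. Let $\mathcal F$ consist of the function $z$ and all $m_{\vt'}$ with $\vt'\in\Theta'$. We treat every $F\in\mathcal F$ at once.

\emph{Fluctuations.} We have $Y_F=\frac dn\xi^\T\tilde F\xi$, where $\tilde F=F-F(1)\one\one^\T/n$ is flat and $\tilde F\one=0$. By \eqref{gradQ} and Proposition \ref{p2}(a),
\begin{equation}\label{fl}
\|\bar\eta-E\bar\eta\|_4\le C\alpha\sqrt\delta,\qquad\|Y_F-EY_F\|_4\le C\alpha .
\end{equation}
The second bound also holds for $F=z^j$, uniformly in $j\ge1$. With $\bar\xi=\bar\eta-p_T$, the same proposition gives
\begin{equation}\label{YQ}
Y_F=\tfrac dn\big(Q_F-F(1)n\bar\xi^2\big),\qquad E(n\bar\xi^2)+\Var(n\bar\xi^2)\le C(1+n\delta^2).
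\end{equation}

\emph{Derivatives.} Taking $f=\bar\eta$ in \eqref{resp} shows that $E\bar\eta$ has derivative $\dot p_T+O(\delta)$. Taking $f=Y_F$ shows that $EY_F$ has derivative
\[
\frac dn\sum_xE\Big[\big(\dot p_T+(\Phi^\circ\xi)_x\big)\big(2(\tilde F\xi)_x+\tilde F_{xx}(1-2\eta_x)\big)\Big]+O(\sqrt\delta).
\]
We use $\tilde F\one=0$, Proposition \ref{p2} and \eqref{YQ}. Up to $O(1+n\delta^{3/2})$, the sum equals $\dot\chi_T\tr F+2\tr\Phi F\Sigma_T=\tr F\dot\Sigma_T$. Hence the Jacobian of $\Psi_F$ is within $C\varepsilon$ of that of
\[
\psi_F(\vt)=\Big(p_T,\ \frac dn\tr F\Sigma_T\Big)=\Big(p_T,\ \chi_T\frac dn\tr F+\int\frac{F(z)}z\,k(q_T,R,z)\,d\nu_G\Big).
\]

\emph{Inversion.} The first two derivatives of $\psi_F$ are $O(1)$. In the coordinates $(q,R)$, the set $\Theta'$ lies in a compact set $\{c\le q\le1-c,\ R\ge c,\ Rq\le1-c\}$. There the second component of $\psi_F$ has $R$-derivative at least a positive constant, by \eqref{mpos} and Proposition \ref{p1}(b).

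Two points $(q,R)$ and $(q',R')$ with $q\le q'$ are joined within this set by two segments through $(q,R')$. It follows that $|\psi_F(\vt)-\psi_F(\vt')|\ge c|\vt-\vt'|$. Since $\Theta'$ is convex, there is $\varepsilon_0>0$ such that
\begin{equation}\label{bilip}
|\Psi_F(\vt)-\Psi_F(\vt')|\ge c|\vt-\vt'|\quad\text{on $\Theta'$ whenever }\varepsilon\le\varepsilon_0 .
\end{equation}
Put $\Delta_F=(\bar\eta,Y_F)-\Psi_F(\vt)$. Then \eqref{bilip} gives $|\hat\vt_F-\vt|\le C|\Delta_F|$, and \eqref{fl} gives the result.

Choose $d_0\ge4/\varepsilon_0^2$. If $d\ge d_0$ and $\varepsilon>\varepsilon_0$, then $d/n\ge\varepsilon_0^2/4$, and the result holds because $\Theta'$ is bounded.

(iii) Appendix \ref{appD} proves \eqref{bilip} for $F(z)=z$ and all $d$, provided $T\le t_0$ and $d/n\le c$. We then conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\vt\in\Theta$, $F\in\mathcal F$ and $\varepsilon\le\varepsilon_0$. If $|\Delta_F|$ is below a small constant, then $\hat\vt_F$ is interior to $\Theta'$. The Jacobian of $\Psi_F$ is invertible there, so $\Psi_F(\hat\vt_F)=(\bar\eta,Y_F)$.

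The Jacobian of $\psi_F$ at $\vt$ maps $v$ to $(0,a_F)$, where $a_F=\frac dn\tr(F\,D\Sigma_T)\ge c$. Taylor's formula therefore gives
\begin{equation}\label{lin}
\hat\vt_F-\vt=\frac{Y_F-EY_F}{a_F}\,v+O\big(|\bar\eta-E\bar\eta|+\varepsilon|\Delta_F|+|\Delta_F|^2\big).
\end{equation}
For larger $|\Delta_F|$ this bound is trivial. It holds for every outcome, uniformly in $F\in\mathcal F$, so we may substitute the random function $\hat F=m_{\tilde\vt}$.

Put $\Xi=\sum_{j\ge1}r_0^{-j}|Y_{z^j}-EY_{z^j}|$ and $m=m_\vt$. By \eqref{fl}, both $\|\Xi\|_4$ and $\|\tilde\vt-\vt\|_4$ are $O(\alpha)$. Cauchy's estimates for the Taylor coefficients give
\[
|\Delta_{\hat F}-\Delta_m|\le C|\tilde\vt-\vt|\,\Xi,\qquad|a_{\hat F}-a_m|\le C|\tilde\vt-\vt| .
\]
Also $a_m=2\I d/n$. With \eqref{fl} and \eqref{YQ}, we obtain
\[
\Big\|\hat\vt-\vt-\frac{Q_m-EQ_m}{2\I}\,v\Big\|_2\le C\varepsilon\alpha=o(\I^{-1/2}).
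\]
Proposition \ref{p2}(b) now gives the limit law and the mean squared errors.

For the lower bound, use \eqref{vT} with $r=(d/n)^{1/3}$. On this arc $\I$ and $h$ vary by factors $1+O(r)$. Moreover $J=(1+o(1))\I$ by Theorem \ref{thm2}, and $r^{-2}=o(\I)$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{p1}}

Since $\partial_tq=p(\theta-\lambda q)$ and $q_0=0$, the function $q$ increases strictly, $\lambda q<\theta$, $p\ge c$ and $ct\le q\le Ct$. Put $K=\Sigma-\chi$. Direct differentiation gives
\begin{equation}\label{odes}
\partial_t\Sigma=2A\Sigma+\sigma,\qquad\partial_t\chi=-2\gamma\chi+\sigma,\qquad\partial_tK=2AK+2\lambda q\chi z .
\end{equation}

(a) The upper bound is clear. Choose $q_*<1$ bounding $q_T$ on $\Theta'$, and $r_0>1$ with $q_*r_0<1$. Put $a=2\lambda q^2/(\theta+\lambda q)$, so that $0<a<q\le q_*$. By \eqref{odes}, the function $V=1-(1-q_*z)\Sigma/\chi$ satisfies
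\[
\partial_tV=\frac\sigma\chi\big[(q_*-a)z-(1-az)V\big],\qquad V_{0+}=q_*z .
\]
Let $|z|<r_0$. At a first time when $|V|=q_*r_0$, we would have
\[
\partial_t|V|\le\frac\sigma\chi\big[(q_*-a)r_0-(1-ar_0)q_*r_0\big]=\frac\sigma\chi\,ar_0(q_*r_0-1)<0,
\]
which is impossible. So $|V|<q_*r_0$, and $|\Sigma|\ge\frac12(1-q_*r_0)\chi$.

(b) The number $q_T$ is a smooth function of $(R,\theta T)$. Its derivative in $R$ is negative. Its derivative in $\theta T$ is positive, and as $\theta T$ varies it runs through $(0,\min(1,1/R))$. This gives the diffeomorphism. As $Dq_T=0$ and $D\theta=1$, it also gives $DR>0$.

Put $\ell=K/(zp^2)$. By \eqref{odes}, $\partial_t\ell=2\lambda[q^2/p-(1-qz)\ell]$. Using $q$ as the time variable, we get
\[
\frac{d\ell}{dq}=\frac{2R(1-qz)}{(1-q)(1-Rq)}(\ell_*-\ell),\qquad\ell_*(q)=\frac{q^2}{(1-q)(1-qz)} .
\]
Hence
\[
\ell=\ell_*(q)-\int_0^q\ell_*'(u)\exp\Big(-\int_u^q\frac{2R(1-wz)}{(1-w)(1-Rw)}\,dw\Big)du .
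\]
For $z\in[-1,1]$ we have $\ell_*'>0$, and the inner integrand has a positive $R$-derivative. So $k=(1-q)^2\ell$ has $\partial_Rk>0$. \qed

\medskip
We record a consequence for later use. Put $\Pi=K/\Sigma=1-\chi/\Sigma$. By \eqref{odes} and (a),
\begin{equation}\label{Pi}
\partial_t\Pi=2\lambda qz(1-\Pi)-\sigma\Pi/\Sigma ,
\end{equation}
and both $\Pi/t^2$ and $\partial_t\Pi$ are kernels. Also $\dot p=O(t)$.

\section{The conditional law of one vertex}\label{appB}

The generator is $L=\sum_xb_x\nabla_x$, where $b_x=\lambda(1-\eta_x)(W\eta)_x-\theta\eta_x$. The flip rate at $x$ is $\kappa_x=|b_x|$. We have
\begin{equation}\label{drift}
(\partial_t+L)\xi_x=(A\xi)_x-\lambda\xi_x(W\xi)_x .
\end{equation}
Let $\mu_t$ be the law of $\eta_t$, and let $\eta_{-x}$ be the configuration off $x$. For $t>0$ define
\[
\pi_x=E[\eta_x|\eta_{-x}],\qquad\hat\kappa_x=E[\kappa_x|\eta_{-x}],\qquad\zeta_x=\frac{\eta_x-\pi_x}{\pi_x(1-\pi_x)},\qquad r_x=\frac{\mu_t(\eta^x)}{\mu_t(\eta)} .
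\]
Then $r_x=1+(1-2\pi_x)\zeta_x$. If $u$ does not depend on $\eta_x$, then
\begin{equation}\label{ibp}
E[u\nabla_xf]=E[u\zeta_xf],\qquad E[uf(\eta^x)]=E[ur_xf].
\end{equation}
We write $O_2(a)$ for a random variable of $L^2$ norm at most $Ca$.

The aim of this appendix is to prove that $\pi_x=p+(\Pi^\circ\xi)_x+O_2(\delta)$. Lemma \ref{l2} uses standard semigroup interpolation and gradient bounds (compare Chapter I of \cite{Lig}). Moving a perturbation along the semigroup, as in \eqref{transport} below, is in the spirit of Bismut's integration by parts \cite{Bis}.

\begin{lemma}\label{l1}
For $0<t\le T$ the law $\mu_t$ is positive, $\pi_x\ge c$ and $ct\le1-\pi_x\le Ct$. In particular $r_x\le C/t$.
\end{lemma}

\begin{proof}
Fix $x$. For $s\in[0,1]$, let $L^s$ and $\mu^s_t$ refer to the process in which infections caused by $x$ have their rates multiplied by $s$.

The density of a trajectory on $[0,t]$ is a product over vertices. The factor of a vertex is the product of its rates at its jumps, multiplied by the exponential of minus its integrated rate. Fix the paths of all vertices except $y$. The factor of $y$ is then a probability density, which gives mass $e^{-\theta t}$ to the constant path $1$. Replacing any path of $y$ by the constant path does not lower any rate of the other vertices, and it raises their total rate by at most $\lambda$. So the constant path has conditional probability at least $e^{-(\lambda+\theta)t}$. Consequently
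\begin{equation}\label{fe}
\mu^s_t(\eta^{y,1})\ge e^{-(\lambda+\theta)t}\big(\mu^s_t(\eta^{y,0})+\mu^s_t(\eta^{y,1})\big).
\end{equation}
With $s=1$, this gives $\pi_x\ge c$ and $1-\pi_x\le Ct$.

By \eqref{fe}, for $u\le T$,
\[
|(\mu_u^s\,\partial_sL^s)(\eta)|\le\lambda\sum_yW_{xy}\big(\mu_u^s(\eta^{y,0})+\mu_u^s(\eta)\big)\le C\mu_u^s(\eta).
\]
Duhamel's formula gives $|\partial_s\mu_t^s|\le C\mu_t^s$, so $c\mu_t^0\le\mu_t^1\le C\mu_t^0$ pointwise. When $s=0$, the other vertices evolve without regard to $x$. Given their paths, $x$ is susceptible at time $t$ with probability at least $e^{-\lambda t}(1-e^{-\theta t})$. Hence $\mu_t(\eta^{x,0})\ge ct\,\mu_t(\eta^{x,1})$. As $\mu_t(\one)>0$, this also proves positivity.
\end{proof}

Given $f$ and a terminal time $\tau\le T$, put $g=g_t=e^{(\tau-t)L}f$ and $\mathcal E(t)=E|\nabla g_t|^2(\eta_t)$. With the analogous notation for $\tilde f$, the martingales $g_t(\eta_t)$ and $\tilde g_t(\eta_t)$ give
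\begin{equation}\label{cov}
\Cov(f(\eta_\tau),\tilde f(\eta_\tau))=\int_0^\tau\sum_xE[\kappa_x\nabla_xg\,\nabla_x\tilde g]\,dt .
\end{equation}
Applying $\nabla_x$ to $(\partial_t+L)g=0$ gives
\begin{equation}\label{comm}
(\partial_t+L)\nabla_xg=(\gamma+\lambda(W\xi)_x)\nabla_xg-\lambda\sum_yW_{xy}(1-\eta_y)(\nabla_yg)(\eta^x).
\end{equation}

\begin{lemma}\label{l2}
We have $\int_0^\tau\mathcal E\,dt\le C\Var f(\eta_\tau)$, and $\mathcal E(s)\le C\mathcal E(t)$ for $s\le t\le\tau$. Proposition \ref{p2}(a) holds. For flat matrices $F_1,F_2$,
\begin{equation}\label{deg}
\sum_y(F_1)_{xy}\,\xi_y(F_2\xi)_y=O_2(\delta).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{cov}, since $\nabla_xg$ does not depend on $\eta_x$ and $\hat\kappa_x\ge\theta\pi_x\ge c$.

For $y\ne x$, condition on $\eta_{-y}$ and then use \eqref{ibp}. Lemma \ref{l1} gives
\[
E[(1-\eta_y)(\nabla_yg)(\eta^x)^2]\le Ct\,E[(\nabla_yg)(\eta^x)^2]\le CE(\nabla_yg)^2 .
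\]
Now $\frac d{dt}E(\nabla_xg)^2\ge2E[\nabla_xg\,(\partial_t+L)\nabla_xg]$. So \eqref{comm} implies $\mathcal E'\ge-C\mathcal E$, which proves the second claim.

By \eqref{cov}, it follows that $\Var f\le C\mathcal E(\tau)=CE|\nabla f|^2$. For centred $f$, apply this to $f^2$, using $|\nabla_xf^2|\le|\nabla_xf|(2|f|+|\nabla_xf|)$. We get $Ef^4\le CE[f^2|\nabla f|^2]+CE|\nabla f|^4$, and hence $Ef^4\le CE|\nabla f|^4$.

The maximum principle and \eqref{comm} give $\|\nabla_xg\|_\infty\le\sum_y(e^{\lambda TW})_{xy}\|\nabla_yf\|_\infty$. By \eqref{cov}, for $x\ne y$,
\[
|\Cov(\eta_x,\eta_y)|\le C(e^{2\lambda TW})_{xy}\le C\delta .
\]
Taking expectations in \eqref{drift} and using Gronwall's lemma gives $|E\xi_x|\le C\delta$. So $|E\xi_x\xi_y|\le C\delta$ for $x\ne y$. For flat $F$, the variable $(F\xi)_x$ has mean $O(\delta)$ and squared gradient $\sum_yF_{xy}^2\le C\delta$. This completes the proof of Proposition \ref{p2}(a).

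The left side of \eqref{deg} has mean $O(\delta)$. Its gradient at a vertex $w$ is
\[
(F_1)_{xw}\big((F_2\xi)_w+O(\delta)\big)+\sum_y(F_1)_{xy}(F_2)_{yw}\xi_y .
\]
The second moments of the first term sum over $w$ to $O(\delta^2)$. Those of the second term sum to
\[
\sum_{y,y'}(F_1)_{xy}(F_1)_{xy'}(F_2F_2^\T)_{yy'}E\xi_y\xi_{y'}=O(\delta^2).
\]
The variance inequality now gives \eqref{deg}.
\end{proof}

Define
\[
\rho_x=\pi_x-p-(\Pi^\circ\xi)_x,\qquad\omega(t)=\max_x\|\rho_x\|_2,\qquad\beta_x=(\pi_x-p)/t .
\]
By Lemma \ref{l1}, both $\beta_x$ and $\rho_x/t$ are bounded.

\begin{lemma}\label{l3}
Let $F,F_1$ be flat. Let $w_y=P(\beta_y,(F_1\xi)_y)$, where $P$ is a polynomial of degree at most $2$ with coefficients $O(1)$. Then
\[
\sum_yF_{xy}w_y\zeta_y=P(0,0)(F\Sigma^{-1}\xi)_x+O_2(\delta/t+\omega/t^2).
\]
\end{lemma}

\begin{proof}
We have $\chi w_y\zeta_y=(\eta_y-\pi_y)\tilde P(\beta_y,(F_1\xi)_y)$, where
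\[
\tilde P(\beta,u)=P(\beta,u)\,\frac p{p+t\beta}\,\frac q{q-t\beta}.
\]
By Lemma \ref{l1}, the first two derivatives of $\tilde P$ are bounded on the segment from the origin to $(\beta_y,(F_1\xi)_y)$. Also $\beta_y=(\Pi^\circ\xi)_y/t+\rho_y/t$. Taylor's formula and the $L^4$ bound of Proposition \ref{p2}(a) give
\[
\tilde P=P(0,0)+(F_2\xi)_y+O_2(\delta+\omega/t)
\]
for a deterministic flat $F_2$. Multiplying by $\eta_y-\pi_y=\xi_y-(\Pi^\circ\xi)_y-\rho_y$, we obtain
\[
\chi w_y\zeta_y=P(0,0)((1-\Pi)\xi)_y+\xi_y(F_2\xi)_y+O_2(\delta+\omega/t).
\]
Sum against $F_{xy}$, use \eqref{deg}, and divide by $\chi\ge ct$.
\end{proof}

Let $\phi=\phi_t(\eta)$ be differentiable in $t$. We use the product rule $L(\phi u)=\phi Lu+uL\phi+\sum_y\kappa_y\nabla_y\phi\nabla_yu$ with $u=\nabla_xg$. Together with \eqref{ibp} and \eqref{comm}, it gives
\begin{equation}\label{transport}
\frac d{dt}E[\phi\nabla_xg]=E[(\mathcal A_x\phi)\nabla_xg]-\lambda\sum_yW_{xy}E\big[\phi\,(1-\eta_y)(\nabla_yg)(\eta^x)\big],
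\end{equation}
where
\[
\mathcal A_x\phi=(\partial_t+L)\phi+\sum_{y\ne x}\hat\kappa_y\zeta_y\nabla_y\phi+(\gamma+\lambda(W\xi)_x)\phi .
\]
By \eqref{drift}, $\mathcal A_x\xi_x=\lambda q(W\xi)_x$.

Suppose that $F/t^j$ and $\partial_tF$ are kernels, where $j=1$ or $2$. Lemma \ref{l3} applies to $w_y=\hat\kappa_y=\lambda(1-\pi_y)(p+(W\xi)_y)+\theta\pi_y$, with $P(0,0)=\sigma$. Combining it with \eqref{drift} and \eqref{deg} gives
\begin{equation}\label{AF}
\mathcal A_x(F^\circ\xi)_x=\big((\partial_tF+\lambda qWF+\sigma F\Sigma^{-1})\xi\big)_x+O_2(\delta+t^{j-2}\omega).
\end{equation}

\begin{lemma}\label{l4}
We have $\omega(t)\le C\delta\sqrt t$. Consequently $\|\pi_x-p\|_4+\|\hat\kappa_x-\sigma\|_4\le C\sqrt\delta$.
\end{lemma}

\begin{proof}
Fix $x$ and $\tau$. In \eqref{transport} take $\phi=\xi_x-(\Pi^\circ\xi)_x$ and $f=\eta_x\rho_x$, with $\rho_x$ evaluated at time $\tau$. Then $E[\phi\nabla_xg]$ equals $0$ at $t=0$ and $\|\rho_x\|_2^2$ at $t=\tau$. Also $\Var f\le\|\rho_x\|_2^2$.

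Call a term \emph{small} if it has the form $\sum_yE[e_y\nabla_yg]$ with $\sum_y\|e_y\|_2^2\le C(\delta+\omega(t))^2$. We claim that the right side of \eqref{transport} is small.

Consider first its last sum, and put $H_y=(1-\eta_y)\nabla_yg$. By \eqref{ibp}, the part coming from $(\Pi^\circ\xi)_x$ has $|e_y|\le CW_{xy}|(\Pi^\circ\xi)_x|/t$. This is small because $\sum_yW_{xy}^2=\delta$. For the part coming from $\xi_x$, conditioning on $\eta_{-x}$ gives
\[
E[\xi_xH_y(\eta^x)]=-\chi E\nabla_xH_y+E\Big[(\pi_x-p)\Big(\frac{q(1-\eta_x)}{1-\pi_x}+\frac{p\eta_x}{\pi_x}\Big)H_y\Big].
\]
The sum of the two fractions is bounded, and $\|\pi_x-p\|_2\le C\sqrt\delta+\omega$. So the last term also makes a small contribution. Furthermore, by \eqref{ibp},
\[
E\nabla_xH_y=E[(1-\eta_y)\nabla_y\nabla_xg]=E[(1-\pi_y)\zeta_y\nabla_xg].
\]
Apply Lemma \ref{l3} with $w_y=(1-\pi_y)/t=q/t-\beta_y$. Up to small terms, the last sum of \eqref{transport}, with its factor $-\lambda$, becomes $E[\lambda q(W(1-\Pi)\xi)_x\nabla_xg]$.

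Now use \eqref{AF} with $F=\Pi$ and $j=2$. Up to small terms, the right side of \eqref{transport} is
\[
E\Big[\big((2\lambda qW(1-\Pi)-\partial_t\Pi-\sigma\Pi\Sigma^{-1})\xi\big)_x\nabla_xg\Big].
\]
This vanishes by \eqref{Pi}, which proves the claim.

Integrating in $t$ and using Cauchy--Schwarz and Lemma \ref{l2}, we get
\[
\|\rho_x\|_2^2\le C\|\rho_x\|_2\Big(\int_0^\tau(\delta+\omega)^2dt\Big)^{1/2}.
\]
Hence $\omega(\tau)^2\le C\int_0^\tau(\delta^2+\omega^2)dt$, and Gronwall's lemma gives the first assertion. Since $\rho_x$ is bounded, $\|\rho_x\|_4\le C\sqrt\delta$, and the second assertion follows.
\end{proof}

\section{Proofs of Propositions \ref{p2}(b) and \ref{p3}}

\begin{proof}[Proof of Proposition \ref{p2}(b)]
Let $\tau\le T$. Put $U_t=\exp\int_t^\tau A_s\,ds$, $M=FU_t^2$ and $Q_t=\xi^\T M\xi$. By \eqref{gradQ} and \eqref{drift},
\[
(\partial_t+L)Q_t=N_t:=\sum_xM_{xx}\kappa_x-2\lambda\sum_x\xi_x(W\xi)_x(M\xi)_x .
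\]
Since $Q_0=0$ at the initial state, $\mathcal M_t=Q_t-\int_0^tN_s\,ds$ is a centred martingale.

To compute $EN_t$, replace $(M\xi)_x$ by $(M^\circ\xi)_x$ and condition on $\eta_{-x}$. Lemma \ref{l4} gives $EN_t=\sigma\tr M+O(n\delta^{3/2})$. Integrating, we obtain
\begin{equation}\label{mean}
E[\xi^\T F\xi]=\tr F\Sigma_\tau+O(n\delta^{3/2})\quad\text{at every time }\tau\le T.
\end{equation}

Next,
\[
\nabla_yN_t=-2\lambda\Big[(W\xi)_y(M\xi)_y+\sum_x\xi_x\big(W_{xy}(M\xi)_x+M_{xy}(W\xi)_x\big)\Big]+O(\delta),
\]
which is $O_2(\delta)$ by Lemma \ref{l2}. So $\Var N_t\le Cn\delta^2$. Taking $\tau=T$ from now on, we have
\begin{equation}\label{mart}
Q_F-EQ_F=\mathcal M_T+O_2(\delta\sqrt n).
\end{equation}

The jumps of $\mathcal M$ are bounded. Its predictable variation grows at rate $\sum_x\kappa_x(\nabla_xQ_t)^2$. This is within $O(n\delta^{3/2})$ in $L^1$ of $4\Gamma_t$, where $\Gamma_t=\sum_x\kappa_x(M\xi)_x^2$. Conditioning as before and applying \eqref{mean} to $M^2$ gives
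\[
E\Gamma_t=\sigma\tr M^2\Sigma_t+O(n\delta^{3/2}).
\]
Since $|\nabla_y\kappa_x|\le C(W_{xy}+1_{x=y})$, we have $\nabla_y\Gamma_t=O_2(\sqrt\delta)$, and so $\Var\Gamma_t\le Cn\delta$.

Finally, $\partial_t(U_t^2\Sigma_t)=\sigma_tU_t^2$ implies
\begin{equation}\label{int}
\int_0^T2\sigma_tU_t^4\Sigma_t\,dt=\Sigma_T^2 .
\end{equation}
Thus $E\mathcal M_T^2=2\tr(F\Sigma_T)^2+O(n\delta^{3/2})$. With \eqref{mart}, this gives the variance formula.

For the limit law, divide $\mathcal M$ by $\sqrt{n\delta}$. Its jumps then tend to $0$ uniformly. At each time its predictable variation differs by $o(1)$ in $L^1$ from a deterministic function of time, and these functions are uniformly Lipschitz. Every subsequence therefore has a further subsequence along which the variation converges in probability to a continuous function. Under these conditions, Theorem 7.1.4 of \cite{EK} gives convergence to a centred Gaussian process with that variance function. By \eqref{mart}, the result follows.
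\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Take $\tau=T$. For a family $u=(u_x)$, write $\langle u\rangle=\sum_xE[u_x\nabla_xg_t]$. We write $\simeq$ for equality up to a term $\langle e\rangle$ with $e_x=O_2(\delta/\sqrt t)$.

By Lemma \ref{l2}, $\int_0^T\mathcal E\,dt\le C\Var f$, and $\mathcal E(t)\le C\Var f$ for $t\le T/2$. So the time integral of such an error term is $O(\delta\sqrt{n\Var f})$.

Inside $\langle\cdot\rangle$ we may replace $u_x$ by $E[u_x|\eta_{-x}]$. By Lemma \ref{l4}, for every kernel $F$,
\begin{equation}\label{rules}
\langle\eta\rangle\simeq\langle p\one+\Pi\xi\rangle,\qquad
\big\langle\eta_x(F\xi)_x\big\rangle\simeq p\langle F\xi\rangle,\qquad
\big\langle\kappa_x(F\xi)_x\big\rangle\simeq\sigma\langle F\xi\rangle .
\end{equation}
If each $\phi_x$ is free of $\eta_x$, summing \eqref{transport} over $x$ and using \eqref{ibp} gives
\begin{equation}\label{sumtr}
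\frac d{dt}\langle\phi\rangle=\Big\langle\mathcal A_x\phi_x-\lambda(1-\eta_x)\sum_yW_{xy}\big(1+(1-2\pi_y)\zeta_y\big)\phi_y\Big\rangle .
\end{equation}
The error in Lemma \ref{l3} is now known to be $O_2(\delta t^{-3/2})$.

\emph{Step 1: linear terms.} Let $B_t$ be kernels, continuous in $t$, and put
\[
\Phi_t=\Sigma_t^{-1}\int_0^tB_s\Sigma_s\exp\Big(2\int_s^tA_u\,du\Big)ds .
\]
Then $\Phi_t/t$ and $\partial_t\Phi=B-\sigma\Phi/\Sigma$ are kernels. Take $\phi=\Phi^\circ\xi$ in \eqref{sumtr}. By \eqref{AF},
\[
\mathcal A_x\phi_x=((B+\lambda qW\Phi)\xi)_x+O_2(\delta/\sqrt t).
\]
Apply Lemma \ref{l3} to $w_y=(1-2\pi_y)\phi_y/t$, for which $P(0,0)=0$. It shows that the sum over $y$ in \eqref{sumtr} equals $(W\Phi\xi)_x+O_2(\delta/\sqrt t)$. By \eqref{rules}, $\frac d{dt}\langle\Phi^\circ\xi\rangle\simeq\langle B\xi\rangle$. Therefore
\begin{equation}\label{linear}
\int_0^T\langle B\xi\rangle\,dt=\Lambda_{\Phi_T}(f)+O\big(\delta\sqrt{n\Var f}\big).
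\end{equation}

\emph{Step 2: proof of \eqref{covQ}.} By \eqref{mart}, we may replace $\Cov(f,Q_F)$ by
\[
E[f(\eta_T)\mathcal M_T]=\int_0^T\langle\kappa_x\nabla_xQ_t\rangle\,dt .
\]
By \eqref{gradQ} and \eqref{rules}, the integrand is $\simeq\langle2\sigma M\xi\rangle$. For $B=2\sigma M$, identity \eqref{int} gives $\Phi_T=F\Sigma_T$. Now apply \eqref{linear}.

\emph{Step 3: proof of \eqref{resp}.} By Duhamel's formula, the left side of \eqref{resp} is $\int_0^T\langle\dot b\rangle\,dt$. By \eqref{rules},
\[
\langle\dot b\rangle\simeq\big\langle(\dot\lambda\chi-\dot\theta p)\one+\big(\dot\lambda qW-(\dot\lambda p+\dot\theta)\Pi\big)\xi\big\rangle .
\]
Take $\phi=\dot p\one$ in \eqref{sumtr}, and recall that $\dot p=O(t)$. Lemma \ref{l3} with $w_y=1-2\pi_y$, together with \eqref{rules}, gives
\[
\frac d{dt}\langle\dot p\one\rangle\simeq\big\langle(\partial_t\dot p+(\gamma-\lambda q)\dot p)\one+\lambda\dot p\big(W+\Pi-q(1-2p)W\Sigma^{-1}\big)\xi\big\rangle .
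\]
Differentiating the equation for $p$ in $\vt$ shows that the two coefficients of $\one$ agree. Hence $\langle\dot b\rangle-\frac d{dt}\langle\dot p\one\rangle\simeq\langle B\xi\rangle$, where $B$ is the kernel
\[
B=(\dot\lambda q+\lambda\dot q)z-\dot\gamma\,\Pi+\lambda q\dot\chi z/\Sigma .
\]
Differentiating the last equation of \eqref{odes} in $\vt$ gives $\partial_t\dot K=2A\dot K+2B\Sigma$. So for this $B$ we have $\Phi_T=\dot K_T/(2\Sigma_T)$. Integrating in time and applying \eqref{linear} proves \eqref{resp}.
\end{proof}

\section{Proof of Theorem \ref{thm1}(iii)}\label{appD}

The law of $\eta_T$ depends only on $(\lambda T,\theta T)$. We therefore first take $t\le1$ and allow complex rates with $|\lambda|,|\theta|\le r:=1/24$. The expectations $Ef(\eta_t)=(e^{tL}f)(\one)$ are entire functions of the rates, and \eqref{cov} remains valid with $\kappa_x=\lambda(1-\eta_x)(W\eta)_x+\theta\eta_x$. Until the last paragraph, constants are absolute.

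For a multilinear polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. If $\deg f\le j$, then $\deg Lf\le j+1$. Checking on monomials gives
\[
\|Lf\|\le3rj\|f\|,\qquad\|\nabla_wLf\|\le3rj\|\nabla_wf\|+2r\sum_yW_{wy}\|\nabla_yf\| .
\]
It follows that $|Ef(\eta_t)|\le(1-3r)^{-j}\|f\|\le2^j\|f\|$ and $\|\nabla_wL^i\eta_x\|\le(3r)^i\,i!\,((I+W)^i)_{wx}$. Substituting in \eqref{cov}, we get for $x\ne y$
\[
|\Cov(\eta_x,\eta_y)|\le C\sum_{j\ge0}(j+1)4^{-j}((I+W)^j)_{xy}\le C\delta .
\]
The means $u_x=E\eta_x$ satisfy $|u_x|\le2$ and $\partial_tu_x=\lambda(1-u_x)(Wu)_x-\theta u_x+O(\delta)$. By Gronwall's lemma, $|u_x-u_y|\le C\delta$.

At $t=1$ and with $F(z)=z$, we have $EY_F=\mathcal Y-d\Var\bar\eta$, where
\[
\mathcal Y=\frac dn\sum_{x,y}W_{xy}\Cov(\eta_x,\eta_y)+\frac dn(u-\bar u\one)^\T W(u-\bar u\one)
\]
and $\bar u=E\bar\eta$. By the bounds above, $|\bar u|+|\mathcal Y|\le C$ and $|d\Var\bar\eta|\le Cd/n$ on the polydisc.

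Next we find the first Taylor coefficients. Put $s_x=1-\eta_x$, so that
\[
Ls_x=\theta-(\theta+\lambda)s_x+\lambda s_x(Ws)_x .
\]
A product of $j$ distinct variables $s_x$ has mean $(\theta t)^j+O(t^{j+1})$ as $t\to0$. For $x\ne y$, it follows that
\[
\partial_t\Cov(s_x,s_y)=-2(\theta+\lambda)\Cov(s_x,s_y)+2\lambda W_{xy}\theta^2t^2+O(t^3).
\]
Hence $\Cov(\eta_x,\eta_y)=\frac23\lambda\theta^2W_{xy}t^3+O(t^4)$. These expansions are used only to identify coefficients. By scaling, at $t=1$ they say that $u_x=1-\theta$ up to terms of degree at least $2$ in the rates. They also say that $\mathcal Y=\frac23\lambda\theta^2$ up to terms of degree at least $4$.

Now return to real $\vt\in\Theta'$ and a small time $T$. By Cauchy's estimates, the map
\[
\vt\mapsto\big((1-E_\vt\bar\eta)/T,\ E_\vt Y_F/T^3\big)
\]
is within $C(\Theta)(T+T^{-3}d/n)$ of $(\theta,\frac23\lambda\theta^2)$ in $C^1(\Theta')$. The latter map has a Lipschitz inverse on its image. So \eqref{bilip} holds for $F(z)=z$ and every $d$, provided $T\le t_0(\Theta)$ and $d/n\le c(\Theta)T^3$. \qed

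\end{document}
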